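\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\p}{{\bf p}}
\newcommand{\e}{{\bf e}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\rr}{{\bf r}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}
\title{Symmetric Tensor Complementarity Problems\\ beyond Copositivity and Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
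\maketitle

\begin{abstract}
\noindent
A solution of the tensor complementarity problem TCP $(\q,\A)$ is a vector $\x\ge\0$ for which $\q+\A\x^{m-1}$ is nonnegative and orthogonal to $\x$. Let $\A$ be symmetric, and let $N$ be the part of the standard simplex on which the pair $(\A\x^m,\q^\top\x)$ is lexicographically negative. The theorems of Song and Qi on copositive tensors concern the case $N=\emptyset$. We prove that a solution exists whenever $N$ is not contractible. This holds for every $\q$ if $\A$ is a matrix or an R$_0$-tensor, and for almost every $\q$ in general. For almost every $\q$, the number of solutions is at least the total reduced Betti number of $N$. The degree of a symmetric R$_0$-tensor is $1-\chi(N)$, and our criterion strictly contains the symmetric cases of Gowda's degree and copositivity theorems. For symmetric R$_0$-tensors it is the most general sufficient condition for the Q-property that is invariant under stabilization and deformation.
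\vspace{3mm}

\noindent {\bf Key words:} Tensor complementarity, copositive tensor, Q-tensor, degree, Morse theory.
\vspace{3mm}

\noindent {\bf AMS subject classifications (2020):} 90C33, 15A69, 58E05, 14P10.
\end{abstract}

\section{Introduction}

Given a real matrix $A$ and a vector $\q$, the linear complementarity problem asks for $\x\ge\0$ with $\q+A\x\ge\0$ and $\x^\top(\q+A\x)=0$. Its standard existence theorems rest on semi-monotonicity, copositivity or degree; see Eaves \cite{E71} and Cottle, Pang and Stone \cite{CPS}. These theorems do not account for all Q-matrices, since some Q-matrices have degree zero (see \cite{Howe,Sr}). Naiman and Stone \cite{NS} gave a homological characterization of Q-matrices, based on the polyhedral structure of the linear problem.

For a real tensor $\A$ of order $m\ge2$ and dimension $n$, the tensor complementarity problem TCP $(\q,\A)$ is the system
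\begin{equation}\label{eq:tcp}
\x\ge\0,\qquad \q+\A\x^{m-1}\ge\0,\qquad \x^\top(\q+\A\x^{m-1})=0 .
\end{equation}
Song and Qi \cite{SQ16} showed that (strict) semi-positivity is equivalent to uniqueness of the solution for all $\q>\0$ ($\q\ge\0$), and that for symmetric tensors it is also equivalent to (strict) copositivity. They concluded that strictly copositive symmetric tensors are Q-tensors. The Q-property is also known for R-tensors \cite{SQ14} and ER-tensors \cite{WHB}. The most general existence results that we know for \eqref{eq:tcp} are two theorems of Gowda \cite[Theorem 3.2, Corollary 7.3]{G17}:
\begin{itemize}
\item[(G1)] an R$_0$-tensor of nonzero degree is a Q-tensor;
\item[(G2)] if $\A$ is copositive and $\q^\top\uu>0$ for every nonzero solution $\uu$ of TCP $(\0,\A)$, then TCP $(\q,\A)$ is solvable.
\end{itemize}
They have been carried over to wider classes of maps and constraint sets in \cite{GS,Hieu,PN}.

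In this paper we study symmetric tensors without assuming copositivity or nonzero degree. With $\Delta$ the standard simplex, put
\begin{equation}\label{eq:N}
\begin{split}
N(\A)&=\{\uu\in\Delta:\ \A\uu^m<0\},\\
N(\q,\A)&=N(\A)\cup\{\uu\in\Delta:\ \A\uu^m=0,\ \q^\top\uu<0\}.
\end{split}
\end{equation}
Copositivity says that $N(\A)$ is empty, and the hypothesis of (G2) makes $N(\q,\A)$ empty. We show that these sets need only be \emph{non-contractible}. Here and below, the empty set is not contractible.

The method is Morse theory for Karush--Kuhn--Tucker points, as developed by Jongen, Jonker and Twilt \cite{JJT}, together with the idea of critical groups at infinity of Bartsch and Li \cite{BL}. Our degree formula is a complementarity version of Khimshiashvili's formula for gradients \cite{Kh}; Dutertre \cite{Du} has related formulas on orthants. The main new steps are the identification of the topology at infinity with $N(\q,\A)$, without the R$_0$ condition, and the converse in Theorem \ref{th:R0}.

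Section 2 contains the definitions and five lemmas.

In Section 3 we prove the existence theorem (Theorem \ref{th:exist}) and bound the number of solutions from below (Theorem \ref{th:count}). This gives a quantitative form of the equivalences of Song and Qi for symmetric tensors (Corollary \ref{co:SQ}). For R$_0$-tensors we prove that the degree is $1-\chi(N(\A))$, and that $N(\A)$ is non-contractible if and only if all stable deformations of $\A$ are Q-tensors (Theorem \ref{th:R0}). In every order we then exhibit tensors of degree zero that have a solution for every $\q$, and exponentially many solutions for almost every $\q$. Symmetry is needed (Example \ref{ex:limits}), so the nonsymmetric cases of (G1) and (G2) are not superseded.

\section{Preliminaries}

Let $S_{m,n}$ be the space of real symmetric tensors of order $m\ge2$ and dimension $n$. Let $\e$ be the vector of ones, $\e_i$ the $i$th unit vector, $\Delta=\{\uu\ge\0:\e^\top\uu=1\}$, and $t_+=\max\{t,0\}$. For $\A=(a_{i_1\cdots i_m})\in S_{m,n}$ we write
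\[
f(\x)=\A\x^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad
F(\x)=\A\x^{m-1}=\tfrac1m\nabla f(\x),
\]
and $\varphi_\q(\x)=\frac1m f(\x)+\q^\top\x$. The solution set of \eqref{eq:tcp} is $\SOL(\q)$.

Homology is singular, with coefficients in an arbitrary field. We write $b_k$ and $\tilde b_k$ for the Betti and reduced Betti numbers, and $\chi=\sum(-1)^kb_k$. Thus $\tilde b_{-1}$ is $1$ for the empty set and $0$ otherwise. Homotopy equivalence is denoted by $\simeq$. Standard facts on semialgebraic sets are taken from \cite{BCR}; in particular, these sets have the homotopy type of finite complexes.

\begin{Definition}
A tensor $\A\in S_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf semi-positive} if each $\uu\in\Delta$ has an index $i$ with $u_i>0$ and $F_i(\uu)\ge0$, and {\bf strictly semi-positive} if one can take $F_i(\uu)>0$;
\item[(ii)] {\bf copositive} if $f\ge0$ on $\Delta$, and {\bf strictly copositive} if $f>0$ on $\Delta$;
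\item[(iii)] a {\bf Q-tensor} if $\SOL(\q)\ne\emptyset$ for all $\q\in\R^n$;
\item[(iv)] an {\bf R$_0$-tensor} if $\SOL(\0)=\{\0\}$. Its {\bf degree} $\deg\A$ is then the local degree of $\min\{\x,F(\x)\}$ at the origin.
\end{itemize}
\end{Definition}

\begin{Definition}
Let $\A\in S_{m,n}$.
\begin{itemize}
\item[(i)] A vector $\q$ is {\bf proper} if the sets $\SOL(\p)$, for $\p$ in some neighborhood of $\q$, lie in one bounded set. These sets may be empty.
\item[(ii)] A solution $\x\in\SOL(\q)$ with support $S$ is {\bf nondegenerate} if $\x+\q+F(\x)>\0$ and the principal submatrix $\nabla F(\x)_{SS}$ is nonsingular. Its {\bf index} is the number of negative eigenvalues of this submatrix. The empty matrix has determinant $1$ and index $0$.
\item[(iii)] A vector $\q$ is {\bf generic} if it is proper and all points of $\SOL(\q)$ are nondegenerate.
\end{itemize}
\end{Definition}

Part (ii) of the first lemma parallels Broughton's observation that a generic linear perturbation of a polynomial is tame \cite{Br}.

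\begin{Lemma}\label{le:proper}
Let $\A\in S_{m,n}$.
\begin{itemize}
\item[(i)] If $\q^\top\uu\ne0$ for all $\uu\in\SOL(\0)\cap\Delta$, then $\q$ is proper. In particular, all $\q>\0$ and all $\q<\0$ are proper, and every $\q$ is proper for an R$_0$-tensor.
\item[(ii)] All vectors outside a semialgebraic set of dimension less than $n$ are generic.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\Gamma$ be the set of $(\uu,t,\p)\in\Delta\times(0,\infty)\times\R^n$ such that $\w=F(\uu)+t\p$ satisfies $\w\ge\0$ and $\uu^\top\w=0$. This says that $t^{-1/(m-1)}\uu\in\SOL(\p)$. Hence $\q$ fails to be proper exactly when $(\uu_0,0,\q)\in\overline\Gamma$ for some $\uu_0$. In that case $\uu_0\in\SOL(\0)\cap\Delta$.

(i) Suppose that such a $\uu_0$ exists, so that $\q^\top\uu_0\ne0$. The Nash curve selection lemma gives an analytic curve $(\uu(s),t(s),\p(s))$, $|s|<1$, which equals $(\uu_0,0,\q)$ at $s=0$ and lies in $\Gamma$ for $s>0$. For $s>0$, the function $s'\mapsto\w(s)^\top\uu(s')$ is nonnegative near $s$ and vanishes at $s$. Thus $\w(s)^\top\uu'(s)=0$. For $h(s)=f(\uu(s))$ we obtain
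\[
h=-t\,\p^\top\uu,\qquad h'=mF(\uu)^\top\uu'=-mt\,\p^\top\uu'.
\]
So for small $s>0$ we have $h\ne0$, and $(\log|h|)'=m\,\p^\top\uu'/\p^\top\uu$ is bounded. This contradicts $h(s)\to0$.

(ii) The map $(\uu,t,\p)\mapsto(\uu,t,\w)$ is injective on $\Gamma$. Hence the part of $\Gamma$ on which $\uu$ has support $S$ has dimension at most $(|S|-1)+1+(n-|S|)=n$. It follows that $\dim(\overline\Gamma\setminus\Gamma)<n$. The non-proper vectors lie in a projection of this set.

For each $S$, consider the map $(\x_S,\w_{S^c})\mapsto\w-F(\x)$ from $\R^n$ to $\R^n$, where $\x_{S^c}=\0$ and $\w_S=\0$. Its Jacobian determinant is $\pm\det\nabla F(\x)_{SS}$. If $\SOL(\q)$ has a degenerate point with support $S$, then $\q$ is a critical value of this map or lies in the image of a coordinate hyperplane. By Sard's theorem, these vectors form a semialgebraic set of dimension less than $n$.
\end{proof}

\begin{Lemma}\label{le:retract}
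Let $g$ be a polynomial and $C$ a compact semialgebraic set. For all small $\eta>0$, the set $C\cap\{g\le0\}$ is a strong deformation retract of $C\cap\{g\le\eta\}$ and of $C\cap\{g<\eta\}$.
\end{Lemma}

\begin{proof}
This is a standard consequence of the triangulation theorem for functions \cite[Chapter 4]{Co}, which gives a finite triangulation of $C$ in which $g_+$ is affine on each simplex. Take $\eta$ below every positive value of $g_+$ at a vertex. Shrink to zero the barycentric coordinates of the vertices where $g_+>0$, and renormalize.
\end{proof}

For fixed $\q$, put $X^a=\{\x\ge\0:\varphi_\q(\x)\le a\}$, and define $X^{<a}$ in the same way. Let $K_a=\{\x\in\SOL(\q):\varphi_\q(\x)=a\}$. We call $a$ a {\bf critical value} if $K_a\ne\emptyset$.

\begin{Lemma}\label{le:flow}
Let $\q$ be proper, and let $-\infty<a<b\le\infty$.
\begin{itemize}
\item[(i)] If $[a,b)$ contains no critical value, then $X^a$ is a strong deformation retract of $X^{<b}$, and also of $X^b\setminus K_b$ when $b<\infty$.
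\item[(ii)] If $b<\infty$ and $(a,b]$ contains no critical value, then $H_*(X^b,X^a)=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Define the following functions of $\x$:
\[
\w=\nabla\varphi_\q(\x)=\q+F(\x),\qquad L=(1+\|\x\|^2)^m,\qquad \rr=\min\{L\x,\w\}.
\]
On $\R^n_+$ we have $\w^\top\rr\ge\|\rr\|^2$, and $\rr$ vanishes exactly on $\SOL(\q)$. The vectors $\tilde\x=\x-\rr/L$ and $\w-\rr$ are nonnegative and orthogonal. Therefore
\[
\tilde\x\in\SOL(\p),\qquad\mbox{where }\p=\q-\rr+F(\x)-F(\tilde\x).
\]
On the unit ball about $\x$, the map $F$ has Lipschitz constant at most $C_0L$, with $C_0$ independent of $\x$. If $\|\rr\|\le1$, then $\|\tilde\x-\x\|\le1$ and $\|\p-\q\|\le(1+C_0)\|\rr\|$. Since $\q$ is proper, there are $c,\rho>0$ such that $\|\rr\|\ge c$ whenever $\x\ge\0$ and $\|\x\|\ge\rho$.

Consider the locally Lipschitz equation $\dot\x=-\rr/(\w^\top\rr)$ on the open set $\{\w^\top\rr>0\}$, which contains $\R^n_+\setminus\SOL(\q)$. Forward orbits starting in $\R^n_+$ stay there, because $\dot x_i\ge0$ wherever $x_i\le0$. Along such an orbit,
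\begin{equation}\label{eq:orbit}
\varphi_\q(\x(t))=\varphi_\q(\x(0))-t,\qquad \|\x(t)\|\le\max\{\rho,\|\x(0)\|\}+t/c .
\end{equation}
If its maximal time $T$ is finite, the orbit therefore accumulates at a solution, and $\varphi_\q(\x(0))-T$ is a critical value.

(i) By the last observation, each point $\x$ of the sets in question can be moved along its orbit for the time $s(\varphi_\q(\x)-a)_+$, $0\le s\le1$. This is the required deformation.

(ii) Take a compact subset of $X^b$. By (i), the flow moves it into $X^{a+\eta}$, for any $\eta\in(0,b-a)$. By \eqref{eq:orbit}, it stays in a closed ball $D$ that does not depend on $\eta$. Choose $\eta$ by Lemma \ref{le:retract}, applied to $\varphi_\q-a$ on $D\cap\R^n_+$. The two deformations together move the compact set into $X^a$, within $X^b$, and fix its points in $X^a$. So every relative cycle is a relative boundary.
\end{proof}

The next lemma is the key step. Near the zeros of $f$, the two terms of $\varphi_\q$ compete at arbitrarily large distances. We handle this by perturbing $\q$.

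\begin{Lemma}\label{le:infinity}
If $\q$ is proper, then $X^a\simeq N(\q,\A)$ for all sufficiently negative $a$.
\end{Lemma}

\begin{proof}
Put $\q_\delta=\q+\delta\e$ and $\ell(\uu)=-\q^\top\uu$. Choose $\delta_0>0$ such that the vectors $\q_\delta$, $0\le\delta\le\delta_0$, are proper and have uniformly bounded solution sets. Choose $a_0<0$ below all critical values of all these $\varphi_{\q_\delta}$. For $\varepsilon>0$ and $a<0$, define
\[
U(\delta,\varepsilon)=\{\uu\in\Delta: f(\uu)<\varepsilon(\ell(\uu)-\delta)_+^m\},\qquad
\varepsilon(a)=\Big(\frac{m-1}{m|a|}\Big)^{m-1},
\]
and let $\varepsilon_0=\varepsilon(a_0)$.

For $\uu\in\Delta$, the function
\[
t\mapsto\varphi_{\q_\delta}(t\uu)=t^mf(\uu)/m-t(\ell(\uu)-\delta)
\]
vanishes at $0$ and is convex or concave on $[0,\infty)$. So the set of $t>0$ where it is less than $a$ is an open interval. Minimizing in $t$ shows that this interval is nonempty exactly when $\uu\in U(\delta,\varepsilon(a))$. A partition of unity now gives a continuous section of the radial projection
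\[
\{\x\ge\0:\varphi_{\q_\delta}(\x)<a\}\longrightarrow U(\delta,\varepsilon(a)),
\]
and linear motion in the fibers shows that this projection is a homotopy equivalence. By Lemma \ref{le:flow}(i), it follows that $X^a\simeq U(0,\varepsilon_0)$ for $a<a_0$, and that
\begin{equation}\label{eq:incl}
U(\delta,\varepsilon)\hookrightarrow U(\delta,\varepsilon_0)\ \mbox{ is a homotopy equivalence}
\end{equation}
whenever $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$.

Write $N=N(\q,\A)$ and $U=U(0,\varepsilon_0)$, so that $N\subset U$. By Whitehead's theorem, it is enough to deform any map $\gamma:(D^k,\partial D^k)\to(U,N)$ of a closed $k$-disc, $k\ge0$, into $N$ while keeping it fixed on $\partial D^k$.

As $\delta\downarrow0$, the open sets $U(\delta,\varepsilon_0)$ increase to $U$. The sets $N(\q_\delta,\A)$ are open in $N$ and increase to $N$. By compactness, we can fix $\delta\in(0,\delta_0]$ with
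\[
\gamma(D^k)\subset U(\delta,\varepsilon_0),\qquad \gamma(\partial D^k)\subset N(\q_\delta,\A).
\]
Let $C=\{\uu\in\Delta:\ell(\uu)\ge\delta\}$. Choose $0<\eta<\varepsilon_0\delta^m$ by Lemma \ref{le:retract}, applied to $f$ on $C$, and put
\[
M=N\cup\big(C\cap\{f\le\eta\}\big)\subset U .
\]
We have $N=M\cap\{f\le0\}$. So the two pieces of $M$ are closed in $M$, and they meet in $C\cap\{f\le0\}$. Extending the deformation of Lemma \ref{le:retract} by the identity, we see that $N$ is a strong deformation retract of $M$.

For small $\varepsilon>0$ we have $N(\q_\delta,\A)\subset U(\delta,\varepsilon)\subset M$. By \eqref{eq:incl}, the map $\gamma$ can be deformed into $U(\delta,\varepsilon)$ relative to $\partial D^k$. The deformation of $M$ then takes it into $N$.
\end{proof}

\begin{Definition}
A function $g\in C^1(\Delta)$ is {\bf admissible} if for each zero $\uu$ of $g$ there is $\vv\in\Delta$ with $Dg(\uu)(\vv-\uu)<0$.
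\end{Definition}

At a zero $\uu$ of $f$ we have $Df(\uu)(\vv-\uu)=mF(\uu)^\top\vv$. Hence $\A$ is an R$_0$-tensor if and only if $f|_\Delta$ is admissible.

\begin{Lemma}\label{le:stable}
The admissible functions form an open subset of $C^1(\Delta)$, on which the homotopy type of $\{g<0\}$ is locally constant. If $g$ is admissible and $\{g<0\}\subset Z\subset\{g\le0\}$, then $Z\simeq\{g<0\}$. In particular, $N(\q,\A)\simeq N(\A)$ for all $\q$ when $\A$ is an R$_0$-tensor.
\end{Lemma}

\begin{proof}
Compactness and a partition of unity give $\eta,c>0$ and a continuous map $\vv:\Delta\to\Delta$ such that $Dg(\uu)(\vv(\uu)-\uu)\le-2c$ whenever $|g(\uu)|\le\eta$. Let $h_s(\uu)=\uu+s(\vv(\uu)-\uu)$. Take $s_0\in(0,1]$ small, and then take any $\tilde g$ sufficiently $C^1$-close to $g$. We have $|g-\tilde g|<\min\{\eta,cs_0\}$ and, for $\psi\in\{g,\tilde g\}$ and $0\le s\le s_0$,
\[
\psi(h_s(\uu))\le\psi(\uu)-cs\ \mbox{ if }|g(\uu)|\le\eta,\qquad
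\psi(h_s(\uu))<0\ \mbox{ if }g(\uu)\le-\eta .
\]
Thus $\tilde g$ is admissible. The maps $h_s$ preserve each of the sets $Z$, $\{\tilde g<0\}$ and $Y=\{g<0\}\cap\{\tilde g<0\}$, and $h_{s_0}$ sends the first two into $Y$. Hence $Z\simeq Y\simeq\{\tilde g<0\}$, which gives all the assertions.
\end{proof}

\section{Main results}

We begin with existence and multiplicity for an arbitrary symmetric tensor.

\begin{Theorem}\label{th:exist}
Let $\A\in S_{m,n}$ and $\q\in\R^n$, and suppose that $N(\q,\A)$ is not contractible. Then $\q$ lies in the closure of $\mathcal D=\{\p:\SOL(\p)\ne\emptyset\}$. Moreover, TCP $(\q,\A)$ itself has a solution in each of the following cases:
\begin{itemize}
\item[(i)] $\q$ is proper, which holds outside a set of dimension less than $n$;
\item[(ii)] $\q$ is orthogonal to no nonzero solution of TCP $(\0,\A)$;
\item[(iii)] $m=2$.
\end{itemize}
\end{Theorem}

\begin{proof}
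Suppose that $\q$ is proper and $\SOL(\q)=\emptyset$. By Lemma \ref{le:flow}(i) with $b=\infty$, every $X^a$ is a deformation retract of $\R^n_+$. Then $N(\q,\A)$ is contractible by Lemma \ref{le:infinity}, a contradiction. With Lemma \ref{le:proper}, this proves (i) and (ii).

A vector outside $\overline{\mathcal D}$ is proper and has no solution, so (i) gives $\q\in\overline{\mathcal D}$. If $m=2$, then $\mathcal D$ is a finite union of polyhedral cones and is therefore closed. This proves (iii).
\end{proof}

If $\A\in S_{m,n}$ is copositive, the zeros of $f$ in $\R^n_+$ are minimizers, so they form the set $\SOL(\0)$. The symmetric case of (G2) is thus the case $N(\q,\A)=\emptyset$ of (ii). Theorem \ref{th:exist} says more even for copositive tensors. For instance, if the zero set of $f$ in $\Delta$ is nonempty and non-contractible, there is a solution for every $\q<\0$, whereas (G2) covers no such $\q$.

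\begin{Theorem}\label{th:count}
Let $\A\in S_{m,n}$, let $\q$ be generic, and let $\mu_k$ be the number of solutions of index $k$. Then
\begin{equation}\label{eq:morse}
\sum_{k\ge0}\mu_kt^k=\sum_{k\ge0}\tilde b_{k-1}(N(\q,\A))\,t^k+(1+t)R(t),
\end{equation}
where $R$ is a polynomial with nonnegative integer coefficients. In particular, $\mu_k\ge\tilde b_{k-1}(N(\q,\A))$ for all $k\ge0$.
\end{Theorem}

\begin{proof}
The set $\SOL(\q)$ is compact and discrete, hence finite. Let $c_1<\dots<c_p$ be the critical values. Choose $a_0<c_1<a_1<\dots<c_p<a_p$, with $a_0$ as in Lemma \ref{le:infinity}. Both parts of Lemma \ref{le:flow}, followed by excision, give
\[
H_*(X^{a_j},X^{a_{j-1}})\cong H_*(X^{c_j},X^{c_j}\setminus K_{c_j})
\cong\bigoplus_{\x\in K_{c_j}}H_*(X^{c_j},X^{c_j}\setminus\{\x\}).
\]

We recall the local computation (cf.\ \cite{JJT}). Let $\x\in K_{c_j}$ have support $S$ and index $k$, and let $\y$ denote the coordinates outside $S$. The Morse lemma with parameter $\y$ gives coordinates $(\z_-,\z_+,\y)$ centered at $\x$, with $\z_-\in\R^k$, in which the orthant is $\{\y\ge\0\}$ and
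\[
\varphi_\q=c_j-\|\z_-\|^2+\|\z_+\|^2+\psi(\y).
\]
Here $\psi(\0)=0$ and $\nabla\psi(\0)=(\q+F(\x))_{S^c}>\0$. In a small coordinate ball, every point of $X^{c_j}\setminus\{\x\}$ has $\z_-\ne\0$, and shrinking $(\z_+,\y)$ linearly to zero does not increase $\varphi_\q$. So the summand belonging to $\x$ is $H_*(\R^k,\R^k\setminus\{\0\})$, which has one generator, in degree $k$.

By Lemma \ref{le:flow}(i), the set $X^{a_p}$ is contractible. Hence $H_k(X^{a_p},X^{a_0})$ has dimension $\tilde b_{k-1}(N(\q,\A))$. The exact sequences of the triples $(X^{a_j},X^{a_{j-1}},X^{a_0})$ now give \eqref{eq:morse}.
\end{proof}

\begin{Corollary}\label{co:SQ}
Let $\A\in S_{m,n}$. For every generic $\q>\0$, TCP $(\q,\A)$ has at least $\sum_{k\ge0}b_k(N(\A))$ nonzero solutions.
\end{Corollary}

\begin{proof}
Here $N(\q,\A)=N(\A)$, which we may assume nonempty. The origin is a solution of index $0$, so $R(0)=\mu_0\ge1$. By \eqref{eq:morse}, $\mu_{k+1}\ge b_k(N(\A))$ for all $k\ge0$.
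\end{proof}

A semi-positive tensor clearly has no nonzero solution for $\q>\0$. If it is symmetric, the term $k=0$ of Corollary \ref{co:SQ} shows that it is copositive. If it is strictly semi-positive, then also $\SOL(\0)=\{\0\}$, so it is strictly copositive. These are the nontrivial implications in the equivalences of semi-positivity and copositivity in \cite{SQ16}.

We turn to R$_0$-tensors. The degree is unchanged along paths of R$_0$-tensors, and we now determine how far any criterion with this kind of invariance can go.

\begin{Definition}
For $\A\in S_{m,n}$ and integers $k,l\ge0$, let $\A^{[k,l]}\in S_{m+l,n+k}$ be the tensor of the form
\[
(\e^\top\x+z_1+\dots+z_k)^l\,(\A\x^m+z_1^m+\dots+z_k^m).
\]
A {\bf stable deformation} of an R$_0$-tensor $\A$ is a tensor that can be joined to some $\A^{[k,l]}$ by a path of symmetric R$_0$-tensors.
\end{Definition}

If $\A$ is an R$_0$-tensor, so is $\A^{[k,0]}$. Shrinking $\z$ to zero and renormalizing shows that $N(\A^{[k,0]})\simeq N(\A)$. Both facts hold for all $l$, because the restriction of the form to the simplex does not depend on $l$.

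\begin{Theorem}\label{th:R0}
Let $\A\in S_{m,n}$ be an R$_0$-tensor. Then
\begin{equation}\label{eq:deg}
\deg\A=1-\chi(N(\A)),
\end{equation}
and the following are equivalent:
\begin{itemize}
\item[(i)] $N(\A)$ is not contractible;
\item[(ii)] $\A$ and all its stable deformations are Q-tensors.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\q$ be generic. The sets $\SOL(s\q)$, $0\le s\le1$, are uniformly bounded. So $\deg\A$ is the sum of the local degrees of $\min\{\x,\q+F(\x)\}$ at its zeros. At a zero with support $S$, the Jacobian determinant is $\det\nabla F(\x)_{SS}$. Hence $\deg\A=\sum(-1)^k\mu_k$, and \eqref{eq:deg} follows from \eqref{eq:morse} at $t=-1$ and Lemma \ref{le:stable}.

(i) $\Rightarrow$ (ii). For a stable deformation $\mathcal B$ and any $\q$, Lemma \ref{le:stable} gives $N(\q,\mathcal B)\simeq N(\mathcal B)\simeq N(\A)$. Apply Theorem \ref{th:exist}(ii).

(ii) $\Rightarrow$ (i). Suppose that $N(\A)$ is contractible. Let $\Delta'$ be the standard simplex of $\R^{n+6}$. Write $\y=(\x,\z)$ and $g(\y)=f(\x)+z_1^m+\dots+z_6^m$. We shall join $g|_{\Delta'}$ to the constant $-1$ through admissible functions, and then replace this path by a path of tensors.

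\emph{Step 1: moving the negative set off the boundary.}
Let $\Pi=\Delta\times\R^6_+$. The set $Y=\{\y\in\Pi:g(\y)\le0\}$ is compact. At a zero $\y\in\Pi$ of $g$, we have $\nabla g(\y)^\top\y=0$, and $\nabla g(\y)$ has a negative entry by the R$_0$ property. So $Dg(\y)(\vv-\y)<0$ for some $\vv\in\Pi$ with $\vv>\0$. By compactness, there are $\eta>0$ and a finite nonempty set $V\subset\Pi$ of positive vectors such that each $\y\in Y$ with $g(\y)\ge-\eta$ satisfies this inequality for some $\vv\in V$.

Let $\kappa$ be the least coordinate of the vectors in $V$, and let $C_1$ be an upper bound for $Dg(\y)(\vv-\y)$ on $Y\times V$. Choose $0<\delta\le\min\{1,\kappa\}/2$ with $\kappa\eta/(2\delta^2)>C_1$. Define
\[
\beta(s)=\begin{cases}\exp(-1/(\delta-s)),&0\le s<\delta,\\ 0,&s\ge\delta,\end{cases}
\qquad B(\y)=\sum_{i=1}^{n+6}\beta(y_i),
\]
and let $G_\tau=g+\tau B$ on $\Pi$, for $\tau\ge0$. The function $\beta$ is smooth and convex, and $\beta'\le-\beta/\delta^2$. Hence $DB(\y)(\vv-\y)\le-\kappa B(\y)/(2\delta^2)$ for $\vv\in V$. At a zero $\y$ of $G_\tau$ we have $\tau B(\y)=-g(\y)$. Thus $\y\in Y$ and
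\begin{equation}\label{eq:barrier}
DG_\tau(\y)(\vv-\y)\le Dg(\y)(\vv-\y)+\frac{\kappa}{2\delta^2}\,g(\y)<0
\end{equation}
for a suitable $\vv\in V$. The last inequality follows from the choice of $V$ if $g(\y)\ge-\eta$, and from the choice of $\delta$ otherwise.

Extend $G_\tau$ homogeneously, as $g(\y)+\tau\sigma^mB(\y/\sigma)$ with $\sigma=\e^\top\x$. The last term is $O(\sigma^m)$ and its gradient is $O(\sigma^{m-1})$. So $G_\tau$ extends in a $C^1$ manner to the face $\sigma=0$ of $\Delta'$, where it equals $g>0$. By \eqref{eq:barrier} and Euler's identity, $\nabla G_\tau$ has a negative entry at each zero in $\Delta'$. Hence $\tau\mapsto G_\tau|_{\Delta'}$ is a path of admissible functions. Fix $\tau$ so large that $G=G_\tau$ is positive on the relative boundary of $\Pi$.

\emph{Step 2: the set $M=\{\y\in\Pi:G(\y)\le0\}$ is a disc.}
By \eqref{eq:barrier}, $M$ is a compact smooth manifold of dimension $n+5\ge6$, with boundary $\{G=0\}$. Radial projection identifies it with $\Delta'\cap\{G\le0\}$, which lies in the relative interior of $\Delta'$. By Lemma \ref{le:stable}, $M\simeq N(\A)$ is contractible.

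The Hessian of $G$ in the six variables $\z$ is positive definite on $M$. A $C^2$-small perturbation, supported in the interior of $M$, preserves this property and turns $-G$ into a Morse function that vanishes on $\partial M$ and is positive inside. All its critical points have index at least $6$. Up to homotopy, $M$ is therefore obtained from $\partial M$ by attaching cells of dimension at least $6$. So $\partial M$ is connected and simply connected. By Smale's theorem, a compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a disc \cite[\S9, Proposition A]{Mi}.

\emph{Step 3: expanding the disc.}
By the disc theorem of Palais and Cerf, two equally oriented smooth embeddings of a closed $d$-disc in $\R^d$ differ by a compactly supported ambient isotopy \cite[Chapter 8, Theorem 3.1]{Hi}. Thus a compactly supported isotopy of the relative interior of $\Delta'$ takes $\{G\le0\}$ to a round ball, with center $\y_0$ and radius $\rho$, say. Composing $G$ with the inverse diffeomorphisms gives a path of admissible functions.

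The final function of this path has the same sign everywhere as $\|\y-\y_0\|^2-\rho^2$, and their differentials are positively proportional at their zeros. So the segment between these two functions is admissible. Next, increase $\rho$ until the function is negative on $\Delta'$; taking $\vv=\y_0$ shows that it stays admissible. Finally, interpolate linearly to $-1$.

\emph{Step 4: returning to tensors.}
Admissibility is an open condition, and polynomials are dense in $C^1(\Delta')$. We may therefore replace our path by an admissible polygonal path with the same endpoints, whose vertices are polynomials. Let $m+l$ bound their degrees, and homogenize them to degree $m+l$ by means of $\e^\top\y$. This gives a path of symmetric R$_0$-tensors from $\A^{[6,l]}$ to the tensor whose entries are all $-1$. The latter has no solution for $\q=-\e$, so (ii) fails.
\end{proof}

By \eqref{eq:deg}, the degree condition in (G1) for a symmetric R$_0$-tensor reads $\chi(N(\A))\ne1$, which is a special case of (i). Gowda's theorem also allows terms of lower order. So does ours, provided that the map remains a gradient.

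\begin{Corollary}
Let $\A\in S_{m,n}$ be an R$_0$-tensor such that $N(\A)$ is not contractible. For every polynomial $P$ with leading form $\A\x^m$, there is $\x\ge\0$ with $\nabla P(\x)\ge\0$ and $\x^\top\nabla P(\x)=0$.
\end{Corollary}

\begin{proof}
As $\lambda\to\infty$, the form $(z/\lambda)^mP(\lambda\x/z)+z^m$ tends to $f(\x)+z^m$. For large $\lambda$ its tensor is thus a stable deformation of $\A$, and it has a solution $(\x,z)$ for $\q=-\e_{n+1}$. If $z=0$, then $\x$ solves TCP $(\0,\A)$, so $\x=\0$, and the last inequality of the problem reads $-1\ge0$. Hence $z>0$, and $\lambda\x/z$ is the required point.
\end{proof}

The next family shows that the bounds in Theorem \ref{th:count} are attained, and that our criterion goes beyond (G1) in every order. For $m=2$, matrices of a similar shape appear in the degree computations of Howe \cite{Howe} and Morris \cite{Mo}.

\begin{Proposition}\label{pr:family}
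Let $0<\alpha_1\le\dots\le\alpha_n<1$, and suppose that $\alpha(S)=\sum_{i\in S}\alpha_i\ne1$ for every index set $S$. Define $\A\in S_{m,n}$ and $\mathcal T$ by
\begin{gather*}
\A\x^m=(\e^\top\x)^m-\sum_{i=1}^n\alpha_i^{1-m}x_i^m,\\
\mathcal T=\{T\subset\{2,\dots,n\}:\ 1-\alpha_1<\alpha(T)<1\}.
\end{gather*}
Then $\A$ is an R$_0$-tensor, and $N(\A)$ is homotopy equivalent to a wedge of spheres, with one sphere of dimension $|T|-1$ for each $T\in\mathcal T$. The minimum of $|\SOL(\q)|$ over generic $\q$ equals $|\mathcal T|$.
\end{Proposition}

\begin{proof}
With $\sigma=\e^\top\x$, we have $F_i(\x)=\sigma^{m-1}-(x_i/\alpha_i)^{m-1}$. A nonzero point of $\SOL(\0)$ with support $S$ would have $x_i=\alpha_i\sigma$ on $S$, and hence $\alpha(S)=1$. So $\A$ is an R$_0$-tensor.

The function $f$ is concave on $\Delta$. On the face indexed by $S$, its maximum is $1-\alpha(S)^{1-m}$, attained at the relative interior point $(\alpha_i/\alpha(S))_{i\in S}$. Treat the faces with $\alpha(S)>1$ in order of decreasing dimension, and in each of them push $N(\A)$ radially from that point to the boundary of the face. By concavity, $f$ stays negative. This deforms $N(\A)$ onto the complex formed by the faces with $\alpha(S)<1$. The faces of this complex outside the closed star of the vertex $1$ are those in $\mathcal T$, and their boundaries lie in that star. Collapsing the star gives the stated wedge. By Lemma \ref{le:stable} and Theorem \ref{th:count}, $|\SOL(\q)|\ge|\mathcal T|$ for generic $\q$.

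Now take $\q=-\e_1$. A solution is nonzero, and its support $S$ contains $1$, since otherwise $\alpha(S)=1$. Put $T=S\setminus\{1\}$ and $\theta=(1-\alpha(T))/\alpha_1$. The equations on $S$ become
\[
x_i=\alpha_i\sigma\ \ (i\in T),\qquad x_1=\theta\alpha_1\sigma,\qquad \sigma^{m-1}(1-\theta^{m-1})=1 .
\]
They have a positive solution exactly when $0<\theta<1$, that is, when $T\in\mathcal T$, and it is then unique. Outside $S$ we have $q_i+F_i(\x)=\sigma^{m-1}>0$. The matrix $\nabla F(\x)_{SS}$ is a positive multiple of $\e\e^\top-\mathrm{diag}\big(\theta^{m-2}/\alpha_1,(1/\alpha_i)_{i\in T}\big)$, which is nonsingular because $\alpha(T)+\alpha_1\theta^{2-m}>1$. So $-\e_1$ is generic and has exactly $|\mathcal T|$ solutions.
\end{proof}

\begin{Corollary}
For all $m\ge2$ and $k\ge2$, there is an R$_0$-tensor $\A\in S_{m,2k}$ that has degree zero and is not copositive, but has a solution for every $\q$ and at least $2\binom{2k-2}{k}$ solutions for every generic $\q$.
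\end{Corollary}

\begin{proof}
In Proposition \ref{pr:family}, take $\alpha_1=\dots=\alpha_{2k-1}=2/(2k+1)$ and $\alpha_{2k}=4/(2k+1)$. Then $\mathcal T$ consists of $\binom{2k-2}{k}$ sets of size $k$ and $\binom{2k-2}{k-2}$ sets of size $k-1$. These two numbers are equal. So $N(\A)$ is nonempty and non-contractible, and $\chi(N(\A))=1$. Apply Theorem \ref{th:R0}.
\end{proof}

We end with examples that mark the limits of the theorems.

\begin{Example}\label{ex:limits}
(i) \emph{Theorem \ref{th:exist}(iii) fails in every order $m\ge3$.} Adapting Broughton's polynomial \cite{Br}, take
\[
f(\x)=x_1x_3^{m-1}-(x_1-x_3)^2x_2x_3^{m-3},\qquad \q=-\e_3 .
\]
The set $N(\q,\A)$ misses the plane $x_1=x_3$. It meets both sides of this plane, since $f(0,1,1)=f(2,3,1)=-1$. So it is disconnected. However, there is no solution. If $x_3>0$, then $F_2(\x)\ge0$ forces $x_1=x_3$, and then $x_1F_1(\x)>0$. If $x_3=0$ and $F_2(\x)\ge0$, then $q_3+F_3(\x)\le-1$.

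(ii) \emph{Symmetry cannot be dropped.} The matrix with rows $(-1,0)$ and $(3,-1)$ is an R$_0$-matrix, and its quadratic form is negative on exactly two disjoint subintervals of $\Delta$. There is no solution when $q_1<0$.

(iii) \emph{The deformations in Theorem \ref{th:R0}(ii) cannot be dropped.} Let $f(\x)=(x_1+x_2+x_3)^3-28x_1x_2x_3$. Its zeros in $\Delta$ are interior points at which $f|_\Delta$ is not critical, so $\A$ is an R$_0$-tensor. The set $N(\A)$ is nonempty and convex. Yet $\A$ is a Q-tensor: if $q_i=\min_jq_j<0$, then $\sqrt{-q_i}\,\e_i$ is a solution.
\end{Example}

\end{document}
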